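# The Price of Switching a Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter and McMahan showed that when the losses have a diagonal lower bound on their curvature, regret against a changing comparator can be charged one coordinate at a time. We determine how far this guarantee can be improved when the curvature is an arbitrary matrix. Up to logarithmic factors, we characterize the prices that an algorithm can charge for switches, and we find the minimax regret for every such matrix. In $n$ dimensions the diagonal bound can be improved by a factor of order $n$, and by no more. The optimal bound is computationally out of reach, however. Unless SAT has subexponential circuits, every polynomial-time algorithm misses it by an almost polynomial factor. This happens on convex quadratic problems where the per-coordinate algorithm is essentially the best efficient one.

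## 1 Introduction

In a large online model, the effects of a few features may change often while the rest stay fixed. A bound that charges for relearning the whole model after each change is then pessimistic.

Streeter and McMahan [1] avoid this charge by running a separate learner on each coordinate. Suppose the losses have curvature at least $\mathrm{diag}(h_1,\dots,h_n)$, and the comparator $Z$ switches $N_i$ times in coordinate $i$. Their Sections 4.1 and 4.3 together give regret

$$R_Z=O\Big(\sum_{i=1}^n \frac{N_i+1}{h_i}\,\log^2T\Big).\tag{1}$$

When features are correlated, the curvature is a matrix $H$, and (1) uses only a diagonal matrix lying below $H$. One flat direction can then make a coordinate expensive, even if no comparator can move in that direction without changing every coordinate.

We show that the right price for switching a set $S$ of coordinates is governed by the corresponding principal submatrix of $H$, through

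$$\Gamma(S)=\max_{\sigma\in\{\pm1\}^S}\sigma^\top (H_{SS})^{-1}\sigma .$$

Up to logarithmic factors, a monotone subadditive list of prices is achievable if and only if it charges every $S$ at least $\Gamma(S)$ (Theorems 1 and 3). In particular, the minimax regret against $N$ coordinate switches in total is, up to such factors,

$$\Gamma^*+\kappa N,\qquad\text{where}\quad \Gamma^*=\Gamma([n]),\quad \kappa=\max_{S\neq\emptyset}\frac{\Gamma(S)}{|S|}.\tag{2}$$

This can be smaller than (1) by a factor of order $n$ (Theorem 2).

Our algorithm takes exponential time. Under a standard complexity assumption, no polynomial-time algorithm comes within a factor $n^{o(1/\log\log n)}$ of (2) (Theorem 5). This holds even though the learner knows $H$, sees each loss in full, and may play any point of the cube.

### 1.1 Background and notation

The feasible set is $F=[-1,1]^n$. The learner knows the horizon $T\ge2$ and a positive definite matrix $H$ with smallest eigenvalue $\lambda$. We write $\|v\|_H^2=v^\top Hv$. On round $t$ the learner plays $x_t\in F$ and then receives a loss $f_t$. The losses are *admissible*, meaning that for all $x,y\in F$,

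$$\|\nabla f_t(x)\|_\infty\le1,\qquad f_t(y)\ge f_t(x)+\nabla f_t(x)\cdot(y-x)+\tfrac12\|y-x\|_H^2 .\tag{3}$$

A comparator is a sequence $Z=(z_1,\dots,z_T)$ in $F$, and $R_Z=\sum_t\big(f_t(x_t)-f_t(z_t)\big)$. Put $z_0=0$ and $S_t=\mathrm{supp}(z_t-z_{t-1})$. Let $N_i$ be the number of $t\ge2$ with $i\in S_t$, and let $N=\sum_iN_i$. The notation $\tilde O$ hides a factor $O(\log T\log nT)$.

Set $\Gamma(\emptyset)=0$. Since $\|v\|_1=\max_\sigma\sigma\cdot v$, for nonempty $S$ we have

$$\Gamma(S)=\max\big\{\|v\|_1^2/\|v\|_H^2\ :\ v\ne0,\ \mathrm{supp}\,v\subseteq S\big\}.\tag{4}$$

Thus $\Gamma$ is monotone. Applying (3) in both directions between $e_i$ and $-e_i$ shows that $H_{ii}\le1$ whenever admissible losses exist. A random sign vector $v$ on $S$ then has $\mathbb E\|v\|_H^2\le|S|$, so $\Gamma(S)\ge|S|$.

A *price list* is a monotone set function $p$ with $p(\emptyset)=0$ and $p(S\cup S')\le p(S)+p(S')$. It is *valid* if $p(S)\ge\Gamma(S)$ for all $S$. We abbreviate $p(\mathrm{supp}\,v)$ to $p(v)$, and define the price of a comparator as

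$$P(Z)=\sum_{t=1}^Tp(S_t).$$

If $0\prec\mathrm{diag}(h)\preceq H$, then $p(S)=\sum_{i\in S}1/h_i$ is valid, by (4) and the Cauchy–Schwarz inequality. These are the prices in (1).

## 2 Motivations

### 2.1 A motivating application

Consider predicting click rates for $d$ queries. Each query has its own indicator feature, and all queries share one additional feature of small magnitude. The prediction for query $i$ is $x_i+x_0/d$.

Raising $x_0$ by $d\epsilon$ and lowering every $x_i$ by $\epsilon$ changes no prediction, so only the regularizer supplies curvature in that direction. Any diagonal lower bound must therefore assign $x_0$ very little curvature. Yet a change in $x_0$ alone affects every prediction, and should be much easier to track. We make this precise in §2.3.

### 2.2 The cost of switching a known set

We first bound what any algorithm must pay, even if it is told when the switches occur and which coordinates they involve. The assumption on the rows of $H$ only restricts its scale, so that the gradient bound leaves room for noise. Let $\tau=\lceil n/\lambda^2\rceil$.

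**Theorem 1.** *Suppose every row of $H$ has $\ell_1$ norm at most $\frac12$. Split the rounds into $m$ consecutive blocks of length at least $\tau$, and let $K_1,\dots,K_m\subseteq[n]$ be nonempty. For every randomized algorithm there are an admissible loss sequence and a comparator $Z$, constant on each block and supported on $K_j$ in block $j$, such that*

$$\mathbb E R_Z\ge\frac1{32}\sum_{j=1}^m\Gamma(K_j).$$

*Proof.* Consider a block of length $\ell$ with set $K$. Let $\sigma$ attain $\Gamma(K)$, let $v=(H_{KK})^{-1}\sigma$, and pad both vectors with zeros. Then $\sigma\cdot v=\|v\|_H^2=\Gamma(K)$ and $\|v\|_\infty\le\sqrt n/\lambda\le\sqrt\ell$. Use the admissible losses

$$f_t(x)=\tfrac12\|x\|_H^2-\tfrac12\xi_t\,\sigma\cdot x,$$

where the $\xi_t$ are independent uniform signs. The learner's expected loss is nonnegative.

Let $\Xi$ be the sum of the signs in the block. The comparator plays $\pm v/(4\sqrt\ell)\in F$, with the sign of $\Xi$. Its loss on the block is

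$$\Gamma(K)\Big(\frac1{32}-\frac{|\Xi|}{8\sqrt\ell}\Big).$$

By Hölder's inequality, $\mathbb E|\Xi|\ge(\mathbb E\Xi^2)^{3/2}/(\mathbb E\Xi^4)^{1/2}\ge\sqrt\ell/2$. The comparator's expected loss is therefore at most $-\Gamma(K)/32$. Sum over the blocks, and fix signs for which the expected regret is at least its average. ∎

In particular, suppose an algorithm guarantees $\mathbb ER_Z\le1+P(Z)$ at a horizon $T\ge64\tau$. Taking $64$ blocks with $K_j=S$ gives $2\Gamma(S)\le1+64\,p(S)$, and hence $p(S)\ge\Gamma(S)/64$. So validity is necessary, up to a constant factor.

### 2.3 A bad example for diagonal curvature

Besides (1), there is one other standard bound. One can run the algorithm of Hazan and Seshadhri [2] in the variables $H^{1/2}x$, where squared gradient norms are at most $\Gamma^*$. This charges $\tilde O(\Gamma^*)$ for each round on which anything changes. Both bounds can be far from the truth.

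**Theorem 2.** *For every $d\ge1$ there is a matrix $H$ on coordinates $0,1,\dots,d$, satisfying the assumption of Theorem 1, for which $\kappa\le96d$ and $\Gamma^*\ge12d^2$, and for which $1/h_0\ge3d^2$ whenever $0\prec\mathrm{diag}(h)\preceq H$.*

For this matrix, Theorem 3 (below) gives regret $\tilde O(n^2+nN)$ against every comparator. Both earlier bounds are $\Omega(n^2N)$ when the switches fall on coordinate $0$.

*Proof.* Let $\|v\|_H^2=Q(v)/6$, where

$$Q(v)=\sum_{i=1}^d(v_i+v_0/d)^2+\|v\|_2^2/d^2 .$$

This is the curvature of ridge regression in the model of §2.1. The rows of $H$ have $\ell_1$ norm at most $\frac12$.

The vector $v=(d,-1,\dots,-1)$ has $\|v\|_H^2\le\frac13$ and $\|v\|_1=2d$. Hence $\Gamma^*\ge12d^2$ and $h_0d^2\le\frac13$.

Now let $v$ have $k\ge1$ nonzero entries. If $k\le d/2$, at least $d/2$ of $v_1,\dots,v_d$ vanish, so $Q(v)\ge v_0^2/(2d)$. If $k>d/2$, we use $Q(v)\ge v_0^2/d^2$. In both cases $v_0^2\le2dk\,Q(v)$. Therefore

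$$\|v\|_1\le2|v_0|+\sum_{i\ge1:\,v_i\ne0}|v_i+v_0/d|\le(2\sqrt{2d}+1)\sqrt{kQ(v)}\le4\sqrt{dk\,Q(v)} .$$

By (4), $\kappa\le96d$. ∎

## 3 Optimal Regret Bounds using Price Lists

We now show that validity is also sufficient. The difficulty is that validity gives little information about dense vectors, and the error $x_t-z_t$ is usually dense. However, the *changes* in the comparator over a short window are sparse. Our algorithm estimates these changes, at every time scale, by sparsifying the changes in its own past plays.

### 3.1 A decomposition by time scale

Extend all sequences by zero outside $\{1,\dots,T\}$, and let $J=\lceil\log_2T\rceil$. Define the moving averages

$$(A_ju)_t=2^{-j}\sum_{r=0}^{2^j-1}u_{t-r}.$$

For $0\le j<J$ let $W_j=A_j-A_{j+1}$ and $B_j=A_j+A_{j+1}$, and let $W_J=B_J=A_J$. The $W_j$ form the translation-invariant Haar transform [3].

Write $(B_ju)_t=\sum_rb_j(r)u_{t-r}$. The weights $b_j(r)$ are nonnegative, vanish for $r<0$, and satisfy

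$$\sum_rb_j(r)\le2,\qquad\sum_rb_j(r)^2\le4\cdot2^{-j}.\tag{5}$$

**Lemma 1.**

1. *$\sum_{j=0}^JB_jW_j$ is the identity.*
2. *$\sum_{j=0}^J\sum_{s=1}^T\|(W_ju)_s\|_H^2\le\sum_{t=1}^T\|u_t\|_H^2$ for every sequence $u$.*
3. *For every comparator and every $j$, we have $(W_jz)_s\in F$ and $\sum_{s=1}^Tp((W_jz)_s)\le2^{j+1}P(Z)$.*

*Proof.* Convolutions commute, so $B_jW_j=A_j^2-A_{j+1}^2$ for $j<J$. The sum in part 1 telescopes to $A_0^2$, which is the identity.

For $j<J$, the vectors $(A_{j+1}u)_s$ and $(W_ju)_s$ are half the sum and half the difference of $(A_ju)_s$ and $(A_ju)_{s-2^j}$. The parallelogram law gives

$$\sum_{s\in\mathbb Z}\Big(\|(A_{j+1}u)_s\|_H^2+\|(W_ju)_s\|_H^2\Big)=\sum_{s\in\mathbb Z}\|(A_ju)_s\|_H^2 .$$

Summing over $j<J$ proves part 2.

Finally, $(W_jz)_s$ is either an average of points of $F$ or half the difference of two such averages, so it lies in $F$. For $s\le T$, its support is contained in the union of the $S_t$ with $\max\{0,s-2^{j+1}\}<t\le s$. For $j=J$ this uses $z_0=0$. Each $t$ occurs for at most $2^{j+1}$ values of $s$, so part 3 follows from monotonicity and subadditivity. ∎

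### 3.2 An algorithm for every valid price list

Algorithm 1 plays a forecast built from the sparsified changes, plus a correction supplied by a collection of one-dimensional gamblers. Its parameters are

$$\delta=\frac1{2nT(J+1)},\qquad L=\ln\frac4\delta,\qquad\theta_j=\sqrt{2^jL},\qquad\mu_j=72L\,2^{-j}.$$

---

**Algorithm 1.** Tracking with a price list $p$

Create a gambler with wealth $\delta$ for each $(j,s,i,\sigma)\in\{0,\dots,J\}\times[T]\times[n]\times\{\pm1\}$. For $t=1,\dots,T$:

1. Form the forecast $y_t=\sum_j\sum_{s=1}^{t-1}b_j(t-1-s)\,\hat d_{j,s}$.
2. Gambler $(j,s,i,\sigma)$, with current wealth $\Phi$, stakes $\sigma\Phi\tanh\big(\theta_jb_j(t-1-s)\big)$ on coordinate $i$. Let $w_t\in\mathbb R^n$ be the vector of total stakes.
3. Let $\tilde x_t=y_t+w_t$. Play the point $x_t$ obtained by clipping each coordinate of $\tilde x_t$ to $[-1,1]$.
4. Let $g_t=\nabla f_t(x_t)$. Set $\tilde g_{t,i}=g_{t,i}$ if $g_{t,i}(\tilde x_{t,i}-x_{t,i})\ge0$, and $\tilde g_{t,i}=0$ otherwise.
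5. Each gambler on coordinate $i$ subtracts $\tilde g_{t,i}$ times its stake from its wealth.
6. For each $j$, choose $\hat d_{j,t}\in\arg\min_{d\in F}\big\{\|d-(W_jx)_t\|_H^2+\mu_j\,p(d)\big\}$.

---

The minimum in step 6 can be found by enumerating supports. This is the only step that couples the coordinates, and the only expensive one.

**Theorem 3.** *For every valid price list, every admissible loss sequence and every comparator, Algorithm 1 has*

$$R_Z\le1+74\,L\,(J+1)\,P(Z)=1+\tilde O\big(P(Z)\big).$$

*Proof.* We first remove the clipping. For every $t$ and $i$,

$$g_{t,i}(x_{t,i}-z_{t,i})\le\tilde g_{t,i}(\tilde x_{t,i}-z_{t,i}).$$

This is immediate in the first case of step 4. In the second case, $x_{t,i}$ is the endpoint of $[-1,1]$ minimizing $x\mapsto g_{t,i}x$, so the left side is nonpositive.

We also have $\|z_t-z_{t-1}\|_1\le2|S_t|\le2p(S_t)$. Together with (3), these facts give

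$$R_Z\le\sum_t\tilde g_t\cdot(y_t+w_t-z_{t-1})+2P(Z)-\frac12\sum_t\|x_t-z_t\|_H^2 .\tag{6}$$

Define

$$d_{j,s}=(W_jz)_s,\qquad u_{j,s}=\hat d_{j,s}-d_{j,s},\qquad G_{j,s}=\sum_{t=1}^Tb_j(t-1-s)\,\tilde g_t .$$

By part 1 of Lemma 1, $\sum_t\tilde g_t\cdot(y_t-z_{t-1})=\sum_{j,s}G_{j,s}\cdot u_{j,s}$. Since $\|u_{j,s}\|_\infty\le2$, Lemma 2 (below) yields

$$\sum_t\tilde g_t\cdot(y_t+w_t-z_{t-1})\le1+\sum_{j,s}3\sqrt{L2^{-j}}\,\|u_{j,s}\|_1 .\tag{7}$$

Let

$$E_{j,s}=\|(W_j(x-z))_s\|_H^2+\mu_j\,p(d_{j,s}).$$

This is the objective of step 6 evaluated at $d_{j,s}$, so the objective at $\hat d_{j,s}$ is no larger. By subadditivity and the inequality $\|a-b\|_H^2\le2\|a\|_H^2+2\|b\|_H^2$,

$$4E_{j,s}\ \ge\ \|u_{j,s}\|_H^2+2\mu_j\,p(u_{j,s})\ \ge\ 2\sqrt{2\mu_j\,p(u_{j,s})}\,\|u_{j,s}\|_H\ \ge\ 2\sqrt{2\mu_j}\,\|u_{j,s}\|_1 .$$

The last step uses validity and (4). Since $\sqrt{2\mu_j}=12\sqrt{L2^{-j}}$, each term of the last sum in (7) is at most $E_{j,s}/2$. Parts 2 and 3 of Lemma 1 give

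$$\frac12\sum_{j,s}E_{j,s}\le\frac12\sum_t\|x_t-z_t\|_H^2+72L(J+1)P(Z).$$

Substituting into (6), the quadratic terms cancel and the theorem follows. ∎

**Lemma 2.** *For any vectors $u_{j,s}\in[-2,2]^n$,*

$$\sum_t\tilde g_t\cdot w_t+\sum_{j,s}G_{j,s}\cdot u_{j,s}\le1+\sum_{j,s}3\sqrt{L2^{-j}}\,\|u_{j,s}\|_1 .$$

*Proof.* The total initial wealth is $1$, so $\sum_t\tilde g_t\cdot w_t$ equals $1$ minus the total final wealth.

For $|g|\le1$, convexity gives $e^{ag}\le\cosh a+g\sinh a$. Since $\cosh a\le e^{a^2/2}$, it follows that $1+g\tanh a\ge e^{ag-a^2/2}$. Fix $j,s,i$, and let $G$ and $u$ be the $i$th entries of $G_{j,s}$ and $u_{j,s}$. By (5), gambler $(j,s,i,\sigma)$ ends with wealth at least

$$\delta\exp(-\sigma\theta_jG-2L)>0 .$$

If $\theta_j|G|\ge3L$, one of the two gamblers ends with at least $\delta e^L=4$. This is at least $Gu$, because $|G|\le2$ by (5). Otherwise $Gu\le3\sqrt{L2^{-j}}\,|u|$. In either case, $Gu$ minus the two final wealths is at most $3\sqrt{L2^{-j}}\,|u|$. Sum over $j,s,i$. ∎

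### 3.3 The minimax regret

Theorems 1 and 3 determine the minimax expected regret, both for a total budget of switches and for a separate budget on each coordinate.

**Theorem 4.** *Suppose $H$ satisfies the assumption of Theorem 1, and $T\ge(N+1)\tau$.*

1. *Against comparators with at most $N$ coordinate switches in total, the minimax regret is $\Omega(\Gamma^*+\kappa N)$ and $\tilde O(\Gamma^*+\kappa N)$.*
2. *Fix budgets $N_i$ with sum $N$, each either $0$ or at least $2\lceil\log_22n\rceil$. Let $I=\{i:N_i>0\}$ and*
$$\Pi=\min\Big\{\sum_{i\in I}c_iN_i\ :\ c\ge0,\ \ \sum_{i\in S}c_i\ge\Gamma(S)\text{ for all }S\subseteq I\Big\}.$$
*Against comparators within these budgets, the minimax regret is $\Omega(\Gamma^*+\Pi)$ and $\tilde O(\Gamma^*+\Pi)$.*

*All implied constants are absolute. The upper bounds do not need the assumptions on $H$ and $T$.*

*Proof.* For the upper bounds, apply Theorem 3 with

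$$p(S)=\min\Big\{\Gamma^*,\sum_{i\in S}c_i\Big\}.$$

In part 1 take $c_i=\kappa$. In part 2 take the optimal $c$ on $I$, and $c_i=\Gamma^*$ elsewhere. Both price lists are valid, and $P(Z)\le\Gamma^*+\sum_ic_iN_i$.

Theorem 1 with one block and $K_1=[n]$ gives the lower bound $\Gamma^*/32$. For part 1, let $S$ attain $\kappa$, and use $\lfloor N/|S|\rfloor+1$ blocks, all with set $S$. The comparator makes at most $N$ switches, and the regret is at least $\kappa N/32$.

For part 2, we may assume $I\neq\emptyset$. Linear programming duality gives weights $\omega_S\ge0$ on the nonempty subsets of $I$ such that

$$\sum_{S\ni i}\omega_S\le N_i\quad(i\in I),\qquad\sum_S\omega_S\Gamma(S)=\Pi .$$

Take $X_S$ copies of each $S$, where the $X_S$ are independent Poisson variables with means $\omega_S/18$. Call the number of chosen sets containing $i$ its *load*, and put $k_i=\lfloor N_i/2\rfloor\ge N_i/3$. The load of $i\in I$ is Poisson with mean at most $k_i/6$. It therefore reaches $k_i$ with probability at most

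$$\frac{(k_i/6)^{k_i}}{k_i!}\le2^{-k_i}\le\frac1{2n}.$$

Let $\mathcal E$ be the event that every $i$ has load at most $k_i$. With probability at least $\frac12$, it holds even after one more copy of $S$ is added. The Poisson identity $\mathbb E[X\psi(X)]=\mathbb E[X]\,\mathbb E[\psi(X+1)]$ then gives $\mathbb E[X_S\mathbf 1_{\mathcal E}]\ge\omega_S/36$.

Hence some family $K_1,\dots,K_m$ has loads at most $k_i$ and $\sum_j\Gamma(K_j)\ge\Pi/36$. It has $m\le N$, so Theorem 1 applies. The resulting comparator switches coordinate $i$ at most $2k_i\le N_i$ times. ∎

## 4 Additional Limits on Improvement

### 4.1 How much diagonal curvature can lose

In this subsection we assume the hypotheses of Theorem 4 and ignore logarithmic factors.

**Equal budgets.** If every $N_i$ equals $N_0$, the best choice of $h$ turns (1) into $(N_0+1)\Delta$, where

$$\Delta=\min\Big\{\sum_ic_i:\mathrm{diag}(c)\succeq H^{-1}\Big\}=\max\big\{\mathrm{tr}(H^{-1}X):X\succeq0,\ X_{ii}=1\big\}$$

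by semidefinite duality. The positive semidefinite Grothendieck inequality [4] states that

$$\mathrm{tr}(MX)\le\frac\pi2\max_{\sigma\in\{\pm1\}^n}\sigma^\top M\sigma$$

for every $M\succeq0$ and every such $X$. Thus $\Delta\le\frac\pi2\Gamma^*$. Theorem 1 gives the lower bound $(N_0+1)\Gamma^*/32$. So (1) is already optimal for equal budgets, including the static case, however correlated the features are.

**A total budget.** Since $\min_ih_i\le\lambda$, the best guarantee that (1) provides over all allocations of $N$ switches is at least $N/\lambda$. Averaging the minimizer $c$ above with the constant vector $1/\lambda$ shows that it provides $O(\Gamma^*+N/\lambda)$. Testing (4) on a lowest eigenvector gives $\kappa\ge1/(n\lambda)$. So (1) never exceeds the minimax regret by more than a factor of order $n$, and Theorem 2 attains this factor.

### 4.2 Polynomial-time algorithms

Call a randomized algorithm *efficient* if, on quadratic losses with rational coefficients, it runs in time polynomial in $T$ and the length of its input. It is given $H$ and $T$ at the start, and all coefficients of $f_t$ after round $t$.

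**Theorem 5.** *Suppose an efficient algorithm guarantees*

$$\mathbb ER_Z\le n^{o(1/\log\log n)}\,(\log T)^{O(1)}\,(\Gamma^*+\kappa N)$$

*for all $H$, all admissible quadratic loss sequences and all comparators. Then for every $\nu>0$, 3-SAT instances of length $\ell$ have circuits of size $2^{O(\ell^\nu\log\ell)}$.*

The proof places two formulas at the two ends of a flat direction. Only the end carrying a satisfiable formula can be reached with few switches. The gradients are too noisy to reveal which end that is, so a learner with low regret must work it out from the formulas.

We use the following standard consequence of the PCP theorem [5] and parallel repetition [6].

> **Label Cover.** For every $r\ge1$, a 3-CNF formula of length at most $\ell$ can be mapped in time $\ell^{O(r)}$ to a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. All vertices of $U$ have the same positive degree, and $|U|$ and $|\Sigma|$ depend only on $\ell$ and $r$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-r}$ fraction of the edges.

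Put $k=|U|$ and $q=1+|U||\Sigma|$. The next lemma adapts a reduction of Arora, Babai, Stern and Sweedy [7].

**Lemma 3.** *From a formula $\phi$ one can compute, in time $\ell^{O(r)}$, a $\{0,\pm1\}$ matrix $C_\phi$ with $q$ columns and the following properties. Write $a(w)$ for the first entry of $w\in\mathbb R^q$.*

1. *If $\phi$ is satisfiable, some $w\in\{0,1\}^q$ with $k+1$ ones has $a(w)=1$ and $C_\phi w=0$.*
2. *Otherwise, every $w$ with fewer than $2^rk$ nonzero entries has $|a(w)|\le2q\|C_\phi w\|_2$.*

*Proof.* Index the remaining entries of $w$ by $U\times\Sigma$. For $e=(u,v)$ and $\beta\in\Sigma$, let

$$w(e,\beta)=\sum_{\alpha:\,\pi_e(\alpha)=\beta}w_{u,\alpha}.$$

The rows of $C_\phi$ express the equations $\sum_\alpha w_{u,\alpha}=a(w)$ for each $u$, and $w(e,\beta)=w(e',\beta)$ for each $\beta$ and each pair of edges meeting in $V$. A satisfying labeling gives part 1.

For part 2, suppose $|a(w)|>2q\|C_\phi w\|_2$. Then every equation holds with error less than $|a(w)|/(2|\Sigma|)$. In particular, each $u$ has a nonempty set $\Sigma_u$ of labels $\alpha$ with $w_{u,\alpha}\ne0$.

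For each non-isolated $v$, fix an edge $e$ at $v$. Since $|\sum_\beta w(e,\beta)|>|a(w)|/2$, some label $\beta_v$ has $|w(e,\beta_v)|>|a(w)|/(2|\Sigma|)$. It follows that $w(e',\beta_v)\ne0$ for every edge $e'$ at $v$.

Label each $v$ by $\beta_v$, and each $u$ by a uniform element of $\Sigma_u$. By regularity and Jensen's inequality, the expected fraction of satisfied edges is at least

$$\frac1k\sum_u\frac1{|\Sigma_u|}\ge\frac k{|\mathrm{supp}\,w|}>2^{-r}.$$

This contradicts the unsatisfiability of $\phi$. ∎

*Proof of Theorem 5.* Let $r=\lceil\ell^\nu\rceil$ and $m=2^r$. A *pair* consists of formulas $\phi^+,\phi^-$ of length at most $\ell$, exactly one of which is satisfiable. Its *answer* $\chi\in\{\pm1\}$ says which one. Fix any distribution $\mathcal D$ on pairs, and draw $m$ independent pairs, with answers $\chi_1,\dots,\chi_m$.

**The losses.** Let $n=1+2mq$. A point $x$ consists of a scalar $s$ and $2m$ vectors in $\mathbb R^q$. We write these vectors as $w_l^\pm/n^2$ for $l\in[m]$, and put $a_l^\pm=a(w_l^\pm)$. For $0\le j\le m$ define

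$$\begin{aligned}Q_j(x)={}&s^2+\frac1n\sum_{l,\pm}\|w_l^\pm\|_2^2\\&+9n^4\Big[\Big(s-\sum_l(a_l^+-a_l^-)\Big)^2+\sum_l\big(a_l^++a_l^--\mathbf 1_{l=j}\big)^2+\sum_{l,\pm}\|C_{\phi_l^\pm}w_l^\pm\|_2^2\Big].\end{aligned}$$

Choose a multiple $D=\ell^{O(r)}$ of $64$, depending only on $\ell$ and $r$, such that $\|\nabla Q_j\|_\infty\le D$ on $F$. Define $H$ by $\|v\|_H^2=Q_0(v)/D$.

There are $m$ blocks of $(D/64)^2$ rounds each. In block $j$ the loss is

$$f_t(x)=\frac{Q_j(x)}{2D}-\frac12\xi_ts .$$

Given the pairs, the $\xi_t$ are independent signs, with mean $4\chi_j/D$ in block $j$. These losses have Hessian $H$ and are admissible.

**The promised regret is small.** Let $v\in\mathbb R^n$, written in the coordinates above, and put $\rho=\sqrt{Q_0(v)}$. The first two terms of $Q_0$ show that $|s|\le\rho$, and that the other entries of $v$ have $\ell_1$ norm at most $\rho/n$. Hence $\Gamma^*\le4D$.

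Suppose further that $v$ has fewer than $mk$ nonzero entries. Each quantity squared inside the bracket has norm at most $\rho/(3n^2)$. Applying Lemma 3 to the unsatisfiable formula of pair $l$ gives

$$|a_l^+-a_l^-|\le|a_l^++a_l^-|+2|a_l^{-\chi_l}|\le(1+4q)\frac\rho{3n^2}.$$

Thus $|s|\le\big(1+m(1+4q)\big)\rho/(3n^2)\le\rho/n$. It follows that $\Gamma(S)\le4D/n^2$ when $|S|<mk$. Together with the bound on $\Gamma^*$, this gives $\kappa\le4D/(mk)$.

In block $j$, let the comparator have $s=\chi_j$, have $w_j^{\chi_j}$ equal to the vector from part 1 of Lemma 3, and be zero elsewhere. It has at most $3k$ nonzero entries, so $N\le6mk$ and

$$\Gamma^*+\kappa N\le28D .$$

Since $2^r\le n\le\ell^{O(r)}$ and $T\le\ell^{O(r)}$, the assumed guarantee is $\mathbb ER_Z\le2^{o(r)}D$.

**Low regret predicts an answer.** At the comparator, the bracket in $Q_j$ vanishes and $Q_j\le2$. Its expected loss per round is therefore at most $1/D-2/D=-1/D$.

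Let $s_t$ be the learner's value of $s$ on round $t$ of block $j$. Because $Q_j\ge0$, the learner's expected loss on this round is at least $-2\,\mathbb E[\chi_js_t]/D$. If $\mathbb E[\chi_js_t]\le\frac14$ on every round, then

$$\mathbb ER_Z\ge\frac T{2D}=\frac{2^rD}{8192}.\tag{8}$$

For large $\ell$ this contradicts the guarantee. So $\mathbb E[\chi_js_t]>\frac14$ for some block $j$ and some round $t$ in it.

Replace the signs of block $j$ by uniform signs. The relative entropy of the original signs from the uniform ones is at most $(D/64)^2(4/D)^2=1/256$. By Pinsker's inequality, the total variation distance is less than $1/16$. So after the replacement we still have $\mathbb E[\chi_js_t]\ge\frac18$.

Now $s_t$ is computed in time $\ell^{O(r)}$ from pair $j$ and from data independent of that pair. These data are the other pairs, the signs of earlier blocks, the uniform signs, and the learner's coins. Fix their best values. We obtain a circuit $\Psi$ of size $\ell^{O(r)}$, with output in $[-1,1]$, such that

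$$\mathbb E_{\mathcal D}\big[\chi\,\Psi(\phi^+,\phi^-)\big]\ge\tfrac18 .$$

**From prediction to SAT.** The distribution $\mathcal D$ was arbitrary. By the minimax theorem, some distribution on such circuits has $\mathbb E[\chi\Psi]\ge\frac18$ on every pair. There are $2^{O(\ell)}$ pairs. By Hoeffding's inequality and a union bound, some sum of $O(\ell)$ of these circuits has sign $\chi$ on all of them.

Given a formula, apply this circuit to its two restrictions on one variable, keep the selected restriction, and repeat. If the formula is satisfiable, every selected restriction is satisfiable. Checking the final assignment therefore decides 3-SAT, with circuits of size $\ell^{O(r)}=2^{O(\ell^\nu\log\ell)}$. ∎

The upper bounds on $\Gamma^*$, $\kappa$ and $N$ in this proof do not depend on the formulas, so they may be given to the learner. The obstacle is thus not merely that of computing valid prices.

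The construction also shows where the algorithm of [1] stands. We may take $h_i=1/D$ for the coordinate $s$ and $h_i=n^3/D$ for all others, and then (1) gives $\tilde O(mD)$. Unless SAT has the circuits above, every efficient algorithm incurs $\Omega(mD)$ on infinitely many of these instances, by (8). Algorithm 1 incurs only $\tilde O(D)$.

We do not know the best factor attainable in polynomial time. Theorem 5 rules out $n^{o(1/\log\log n)}$, while §4.1 gives $\tilde O(n)$. We also leave open the exact logarithmic factors in Theorem 4.

## 5 Related Work

The per-coordinate switching bound is due to Streeter and McMahan [1], who built on the adaptive regret bounds of Hazan and Seshadhri [2]. Later work obtained optimal rates for curved losses in terms of the comparator's path length, including Baby and Wang [8] and, with attention to the dimension, Li et al. [9]. Those bounds use a scalar curvature parameter.

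For static regret, Gupta, Koren and Singer [10] study a coordinate-wise form of exp-concavity. Cheng, Levy and Duchi [11] characterize geometries in which diagonal methods are optimal in the absence of curvature. We know of no earlier characterization of per-coordinate switching regret under matrix curvature.

Algorithm 1 combines several known tools. Haar transforms were used for nonstationary online learning by Baby and Wang [12] and by Zhang, Cutkosky and Paschalidis [13]. Step 6 is penalized least squares, as in model selection [14]. Lemma 2 is a coin-betting argument [15], and the addition of iterates and the treatment of clipping follow Cutkosky [16, 17]. The new step is to sparsify the transform of the learner's own plays, so that the curvature term in (6) pays for the estimation error.

Zhang, Wainwright and Jordan [18] and Foster, Karloff and Thaler [19] proved hardness results for sparse regression when the output must be sparse. Foster, Kale and Karloff [20] treated online learners that observe few features. Theorem 5 imposes neither restriction. Its last step is Selman's argument that a selector for SAT decides SAT [21]. The noise in our construction is not that of a linear regression model, so the theorem does not settle the complexity of improper sparse linear regression.
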